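\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\vis}{\mathrm{vis}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\mathfrak{R}}

\title{On the identifiable part of a spiked large random tensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tensor of order $d\ge2$ with a fixed Tucker core is observed in complex Gaussian noise, and its $d$ equal dimensions tend to infinity. We determine what can be learned about it, up to a unitary change of basis in each mode. A finite-dimensional variational problem singles out an orthogonal compression of the tensor, which we call its visible part. If finitely many critical amplitudes are excluded for each spike, two spikes can be consistently distinguished exactly when their visible parts are not unitarily equivalent. Otherwise the two laws are mutually contiguous. Under the same restriction, the visible part is consistently estimated, and we decide when the rest of the spike is invisible in total variation. For matrices, the visible part is a truncated singular value decomposition. For $d\ge3$ and almost every sum of $r$ rank one terms, it is at every amplitude either zero, a best rank one approximation, or the whole spike.
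\end{abstract}

\section{Introduction}

Let an $n\times n$ matrix $Y=X_0+Z$ be the sum of a spike $X_0$ of fixed rank and of a Gaussian noise with entries of variance $1/n$. When $n\to\infty$, the singular value decomposition of $X_0$ tells what can be inferred from $Y$. Each singular value larger than $1$ creates an outlier, from which it is consistently estimated \cite{BGN}. If all of them are smaller than $1$, no test of $X_0=0$ is consistent, although some tests beat a coin flip (see \cite{MRZ,CL}, and \cite{OMH} for covariance matrices).

Tensors of order $d\ge3$ have no such decomposition, and the study of their detection has concentrated on the first threshold, at which a spike separates from pure noise. For a symmetric rank one spike, this threshold was bounded in \cite{MRZ,PWB} and determined in \cite{JLM}. Several independent spikes with i.i.d.\ entries are treated in \cite{CHL}. Chevreuil and Loubaton \cite{CL} considered a deterministic spike of rank $r$ whose factors have arbitrary correlations. They proved that it is non-detectable when its Frobenius norm is below an explicit constant, noted that their condition is not tight, and left aside the existence of consistent tests. In another direction, the Kullback--Leibler divergence from pure noise has been computed to leading order, first in rank one \cite{Lesieur} and then for general models of fixed rank \cite{CMX} (see also \cite{MR}). Such a formula locates the first threshold. It does not tell which features of the spike can be inferred above that threshold, nor whether the other ones are undetectable. For this, two \emph{non-zero} spikes must be compared, with an accuracy $O(1)$ on log-likelihoods of order $n$.

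The present paper makes this comparison in the setting of \cite{CL}: the dimensions are equal, the noise is complex, and the spike does not depend on $n$ up to rotations. We attach to the spike one visible subspace in each mode. These subspaces grow with the amplitude, and jump at finitely many critical values. The compression of the spike to them is its \emph{visible part}. Outside the critical values, we prove that this part is a complete invariant: spikes with inequivalent visible parts are distinguished with exponentially small errors, and spikes with equivalent visible parts have contiguous laws (Theorem \ref{thm:main}). A penalized likelihood estimator recovers the visible part (Theorem \ref{thm:est}). The remainder of the spike splits into blocks, according to the number of modes in which they leave the visible subspaces. The blocks with one such mode vanish. Those with two are weakly detectable, like a subcritical matrix, and those with three or more are invisible in total variation.

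The outcome differs sharply from the matrix case. For $d\ge3$ and almost every choice of the weights and correlations in the model of \cite{CL}, there are at most two critical amplitudes, whatever $r$ (Theorem \ref{thm:generic}). As soon as more than a best rank one approximation is visible, all the $r$ components are. To our knowledge, the identifiable part of a general tensor spike had not been determined before.

Several tools are borrowed. The limit of the divergence (Proposition \ref{prop:free}) and the existence of a greatest maximizer are variants of results of Chen, Mourrat and Xia \cite{CMX}, and we follow their convexity argument. The use of weak side observations to localize overlaps is classical \cite{Barbier}. Localizing the overlaps first and then bounding their moments by a cavity-type identity is the strategy of \cite{Talagrand,AKJ}; in \cite{AKJ} it is applied to a subcritical matrix. The main new points are a second-order moment bound around a non-zero spike, the control of the overlaps that are transverse to a visible part, and the comparison of the posteriors of two different spikes.

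\section{Model, notation, and preliminaries}\label{sec:model}

The integers $d\ge2$ and $r\ge1$ are fixed, and $n\ge 2r$ tends to infinity. The scalar product $\langle a,b\rangle$ is linear in $a$, the Frobenius norm is $\|a\|$, and $a\cdot b=\re\langle a,b\rangle$. If $A=(A_1,\dots,A_d)$ is a tuple of matrices, we write
\[
A[S]=(A_1\otimes\dots\otimes A_d)S,\qquad \xi_S(A)=\langle A[S],S\rangle .
\]
Products, adjoints, matrix functions and the order $\preceq$ act componentwise on tuples, while $A\cdot B=\sum_kA_k\cdot B_k$ and $\|A\|^2=A\cdot A$. The Gram matrix $\rho_k(S)$ of the $k$-th unfolding is defined by $\tr(A_k\rho_k(S))=\xi_S(I,\dots,A_k,\dots,I)$. Its range is spanned by the mode $k$ fibres of $S$. The letters $c,C$ denote positive constants independent of $n$.

A spike whose unfoldings have rank at most $r$ can be written $X_0=U[S]$, where the $U_k$ are $n\times r$ isometries and $S\in(\C^r)^{\otimes d}$ is the \emph{core}. We assume that $S$ does not depend on $n$. This includes the model of \cite{CL}, whose parameter $\eta_{\max}$ equals $\|S\|^2$. Two cores are \emph{equivalent}, $S\simeq S'$, if $S'=O[S]$ with unitary $O_k$. The noise $Z$ has i.i.d.\ $\mathcal N_\C(0,1/n)$ entries. As in \cite{CL}, we rotate each mode of the data by an independent Haar matrix. The observation becomes
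\[
Y=\Theta[S]+Z,
\]
where $\Theta_1,\dots,\Theta_d$ are independent uniform $n\times r$ isometries. We denote by $\P_S$ its law, by $p_S$ its density, and we set $\Lambda_S=p_S/p_0$. The smallest sum of the two error probabilities of a test between $\P_S$ and $\P_{S'}$ is
\[
\err_n(S,S')=\int\min(p_S,p_{S'})=1-\mathrm{TV}(\P_S,\P_{S'}).
\]
Since the data can always be rotated, this is also the minimax risk for deterministic spikes with unknown $U$. We shall use the following standard facts.
\begin{itemize}
\item If $\int\tilde p^2/p$ is bounded, then $\tilde p$ is contiguous to $p$: events whose probability tends to $0$ under $p$ have the same property under $\tilde p$. If $\int\tilde p^2/p\to1$, the total variation distance tends to $0$.
\item For $0<t<1$, the map $Y\mapsto tY+\sqrt{1-t^2}\,\tilde Z$, with a fresh noise $\tilde Z$, sends $\P_S$ to $\P_{tS}$ for every $S$. Decreasing the amplitude thus preserves contiguity and can only increase $\err_n$.
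\end{itemize}

\section{Side observations. The second-order moment around a spike}\label{sec:side}

The tuple $\Theta$ is not determined by $\Theta[S]$, if only because phases can be moved from one mode to another. We break such symmetries by giving more data to the observer. For a tuple $R\succeq0$ and a number $h\ge0$, the \emph{enlarged model} is
\[
\bY=\bX(\Theta^0)+\bZ,\qquad
\bX(\Theta)=\Big(\Theta[S],\ (\Theta_kR_k^{1/2})_k,\ (\sqrt h\,\Theta_k\Theta_k^*)_k\Big),
\]
where $\Theta^0$ is the true value and $\bZ$ has i.i.d.\ $\mathcal N_\C(0,1/n)$ entries. The norm of $\bX(\Theta)$ is constant. By sufficiency, a side observation with parameter $R+R'$ is equivalent to two independent ones with parameters $R$ and $R'$.

The \emph{replicas} $\Theta^1,\Theta^2,\dots$ are independent draws from the posterior law given $\bY$. Thus $\Theta^0,\Theta^1,\dots$ are i.i.d.\ given $\bY$ (the Nishimori property). We put $\bX^a=\bX(\Theta^a)$, $\Psi^{ab}=\Theta^{a*}\Theta^b$ and $\Psi=\Psi^{01}$, so that
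\begin{equation}\label{eq:kernel}
\bX^0\cdot\bX^1=\re\,\xi_S(\Psi)+R\cdot\Psi+h\|\Psi\|^2 .
\end{equation}
Let $\boldsymbol\Lambda(\bY)=\E_\Theta\exp(2n\bY\cdot\bX(\Theta)-n\|\bX\|^2)$ be the likelihood ratio to pure noise, and let $F_n(S,R,h)=\frac1n\E\log\boldsymbol\Lambda(\bY)$. Three properties will be needed.
\begin{itemize}
\item[(a)] Given $\Theta^0$, the variable $\frac1n\log\boldsymbol\Lambda$ is $2\|\bX\|$-Lipschitz in $\bZ$, and by invariance its law does not depend on $\Theta^0$. Hence
\[
\P\big(|\tfrac1n\log\boldsymbol\Lambda-F_n|>u\big)\le2\exp(-nu^2/4\|\bX\|^2).
\]
\item[(b)] The function $(s,R)\mapsto F_n(\sqrt sS,R,sh)$ is convex and $C^1$ on $\{s\ge0,R\succeq0\}$. Its derivatives are $\E[\re\,\xi_S(\Psi)+h\|\Psi\|^2]$ and $\E\Psi$, and the latter is non-decreasing in $(s,R)$. This is a case of the following result \cite{PP}, \cite[Lemmas 2.1--2.3]{CMX}. If a bounded real random vector $x$ is observed as $\Gamma^{1/2}x$ plus a standard Gaussian noise, the divergence from pure noise is convex in $\Gamma\succeq0$. Its gradient is $\frac12\E\hat x\hat x^T$, where $\hat x$ is the posterior mean, and is non-decreasing in $\Gamma$.
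\item[(c)] $F_n$ is locally Lipschitz in $(S,R,h)$, uniformly in $n$. For $R$ and $h$, this follows from (b). The derivative in $S$ along $D$ is $2\E\,\Theta^0[D]\cdot\Theta^1[S]$, because the score has mean zero and $\nabla\log\boldsymbol\Lambda=2n\E[\bX^1|\bY]$.
\end{itemize}

The next lemma compares two non-zero signals. For $\bX=0$ it reduces to the expression of the second-order moment used in \cite{MRZ,CL}.

\begin{lem}\label{lem:second}
Let $\Delta(\Theta)$ be a bounded function, and let $p$ and $\tilde p$ be the densities of $\bX(\Theta)+\bZ$ and $\bX(\Theta)+\Delta(\Theta)+\bZ$. With replicas taken in the first model, and $\Delta^a=\Delta(\Theta^a)$,
\[
\int\frac{\tilde p^2}{p}\le\E\exp\Big(2n\big[\Delta^1\cdot\Delta^2+\Delta^1\cdot(\bX^2-\bX^3)+\Delta^2\cdot(\bX^1-\bX^3)\big]\Big).
\]
\end{lem}

\begin{proof}
Let $g(y)\propto e^{-n\|y\|^2}$ be the density of the noise. Write $\tilde p^2$ as an average over two independent values $\Theta^1,\Theta^2$, and translate $y$ by $\Sigma=\Delta^1+\Delta^2$. This gives
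\[
\int\frac{\tilde p^2}p=\E_{\Theta^1,\Theta^2}\int\frac{g(y-\bX^1+\Delta^2)\,g(y-\bX^2+\Delta^1)}{p(y+\Sigma)}\,dy .
\]
The ratio $p(y+\Sigma)/p(y)$ is the posterior mean, given $y$, of $\exp(-2n(y-\bX^3)\cdot\Sigma-n\|\Sigma\|^2)$. By Jensen's inequality, its inverse is at most the posterior mean of the inverse. When the two Gaussian densities are expanded, the terms $y\cdot\Sigma$ cancel. There remains the announced exponential, integrated against $g(y-\bX^1)g(y-\bX^2)/p(y)$. This weight defines the joint law of the observation and of two replicas.
\end{proof}

\section{Adapting known results}\label{sec:known}

Let $\cQ$ be the set of tuples of $r\times r$ matrices with $0\preceq Q\prec I$. On this set we define
\begin{equation}\label{eq:Phi}
\cE(Q)=-\sum_{k=1}^d\big(\tr Q_k+\log\det(I-Q_k)\big),\qquad \Phi_S(Q)=\xi_S(Q)-\cE(Q).
\end{equation}
The superlevel sets of $\Phi_S$ are compact. Since $-q-\log(1-q)$ is increasing, $\cE$ is strictly increasing in each eigenvalue. This section shows that $\Phi_S$ governs the overlap $\Psi$. We begin with an exponential form of a classical concentration argument.

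\begin{lem}\label{lem:dev}
Suppose that one of the side observations has signal $\sqrt s\,\phi(\Theta)$, with $s>0$. Write $F_n(s)$ for $F_n$ as a function of $s$, and let $\kappa=\phi(\Theta^0)\cdot\phi(\Theta^1)$. For each positive $s'\ne s$, outside an event of probability $Ce^{-cn}$,
\[
(s'-s)\kappa\le F_n(s')-F_n(s)+(2\|\phi\|^2+5)(s'-s)^2/s .
\]
The constants depend only on $s,s'$ and on bounds for $\|\bX\|$ and $\|\phi\|$.
\end{lem}

\begin{proof}
Let $\phi^a=\phi(\Theta^a)$, let $y=\sqrt s\,\phi^0+z$ be this observation, and put $\delta=\sqrt{s'}-\sqrt s$. Let $\boldsymbol\Lambda'$ be the likelihood ratio of the model with parameter $s'$, built with the same $\Theta^0$ and $\bZ$. Given these, $\boldsymbol\Lambda'/\boldsymbol\Lambda$ is the mean over $\Theta^1$ of $e^{nw}$, where
\[
w=(s'-s)(2\kappa-\|\phi\|^2)+2\delta\,z\cdot\phi^1=(s'-s)\kappa+2\delta\zeta+\delta^2(\kappa-\|\phi\|^2)
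\]
and $\zeta=(y-\sqrt s\,\phi^1)\cdot\phi^1$. By the Nishimori property, $\zeta$ is $\mathcal N(0,\|\phi\|^2/2n)$. Outside an event of probability $Ce^{-cn}$, we therefore have $|\zeta|\le|\delta|$ and, by Markov's inequality and (a), $w\le F_n(s')-F_n(s)+3\delta^2$. It remains to note that $\kappa\ge-\|\phi\|^2$ and $\delta^2\le(s'-s)^2/s$.
\end{proof}

\begin{prop}[after Chen, Mourrat and Xia]\label{prop:free}
Locally uniformly in $(S,R,h)$,
\[
F_n(S,R,h)\to f(S,R,h):=\max_{Q\in\cQ}\big\{\Phi_S(Q)+R\cdot Q+h\|Q\|^2\big\}.
\]
\end{prop}

\begin{proof}
By (c), pointwise convergence is enough. Put $K(\Psi)=\re\,\xi_S(\Psi)+h\|\Psi\|^2$, and abbreviate $F_n(\sqrt sS,R,sh)$ as $F_n(s,R)$.

We first take $s=0$. Let $G_k$ be $n\times r$ with i.i.d.\ $\mathcal N_\C(0,1/n)$ entries, coupled with $\Theta_k$ by $G_k=\Theta_k(G_k^*G_k)^{1/2}$. Then $\E\|G_k-\Theta_k\|^2\le\E\|G_k^*G_k-I\|^2=r^2/n$. By convexity of the divergence, the law of the observation has a divergence $O(1)$ from the law obtained with $G$ in place of $\Theta$. The second law is Gaussian and has the same second moments as the first. Consequently
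\[
F_n(0,R)=\psi(R)+O(1/n),\qquad\psi(R)=\sum_k\big(\tr R_k-\log\det(I+R_k)\big).
\]
For $0\preceq Q\preceq I$, the supremum of $R\cdot Q-\psi(R)$ over $R\succeq0$ is $\cE(Q)$. It is attained at $R=Q(I-Q)^{-1}$ if $Q\prec I$, and is infinite otherwise.

For the lower bound, fix $0\prec Q\prec I$ and $R'=Q(I-Q)^{-1}$. At the point $(0,R')$, convexity gives $\E\Psi\to\nabla\psi(R')=Q$. The $\Psi_k$ are independent there, so that $\E K(\Psi)\ge K(\E\Psi)$. The tangent plane at this point yields
\[
\liminf F_n(1,R)\ge\psi(R')+K(Q)+(R-R')\cdot Q=K(Q)+R\cdot Q-\cE(Q).
\]

For the upper bound, take a subsequence along which $F_n(1,\cdot)$ converges to a convex function $g$. By continuity, it suffices to consider a point $R\succ0$ at which $g$ has a gradient $Q$. Apply Lemma \ref{lem:dev} to $\phi(\Theta)=\Theta_kv$, where $v\in\C^r$, with $s'$ close to $s$ on either side. We find that $\phi^0\cdot\phi^1\to v^*Q_kv$ in probability. The posterior covariance $\Sigma$ of the real vector $\phi$ therefore satisfies
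\[
\E\tr\Sigma^2=\tfrac14\E\big((\phi^1-\phi^2)\cdot(\phi^3-\phi^4)\big)^2\to0 .
\]
With $M=\E[\Theta^0|\bY]$, it follows that $\Psi-M^*M=\Theta^{0*}(\Theta^1-M)+(\Theta^0-M)^*M$ tends to $0$ in probability. Thus $\Psi$ is asymptotically Hermitian, and $\Psi\to Q$. The tangent plane at $(1,R)$, evaluated at $(0,R')$, now gives
\[
\psi(R')\ge g(R)-K(Q)+(R'-R)\cdot Q\qquad\text{for all }R'\succeq0 .
\]
Optimizing over $R'$, we get $Q\in\cQ$ and $g(R)\le K(Q)+R\cdot Q-\cE(Q)$.
\end{proof}

\begin{cor}\label{cor:loc}
Let $\mathcal S$ be a compact set of cores for which $\Phi_S$ has one and the same unique maximizer $Q$. Let $\eta>0$. For every small enough $\epsilon>0$, the enlarged model with $R=\epsilon Q$ and $h=\epsilon$ satisfies $\P(\|\Psi-Q\|>\eta)\le Ce^{-cn}$, uniformly in $S\in\mathcal S$.
\end{cor}

\begin{proof}
Let $\gamma\in(0,1)$. By compactness, if $\epsilon$ is small and $\epsilon_1,\epsilon_2\le2\epsilon$, all the maximizers defining $f(S,\epsilon_1Q,\epsilon_2)$ are within $\gamma$ of $Q$. The difference quotients of $f$ in $\epsilon_1$ and in $\epsilon_2$ are then $\|Q\|^2+O(\gamma)$. Apply Lemma \ref{lem:dev} with $s=\epsilon$, taking $s'=(1-\gamma)\epsilon$ for the first side observation and $s'=(1+\gamma)\epsilon$ for the second. Outside an exponentially small event, $Q\cdot\Psi\ge\|Q\|^2-O(\gamma)$ and $\|\Psi\|^2\le\|Q\|^2+O(\gamma)$. Hence $\|\Psi-Q\|^2=O(\gamma)$.
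\end{proof}

\section{The visible part of a spike}\label{sec:visible}

\begin{prop}\label{prop:max}
The function $\Phi_S$ has a maximizer $Q(S)$ which dominates all the others for the order $\preceq$. The map $t\mapsto Q(tS)$ is non-decreasing, and $\Phi_{tS}$ has a unique maximizer for all $t>0$ outside a countable set. Every maximizer satisfies
\begin{equation}\label{eq:fixed}
\nabla\xi_S(Q)=Q(I-Q)^{-1}.
\end{equation}
\end{prop}

\begin{proof}
For almost every $R\succ0$, the convex function $f(tS,\cdot,0)$ has a gradient $Q(t,R)$, which is the unique maximizer of $\Phi_{tS}(Q)+R\cdot Q$. It is the limit of $\nabla_RF_n$, so by (b) it is non-decreasing in $(t,R)$. Let $R\to0$ through such points. Any limit point is below every $Q(t,R)$, hence below any other limit point. So $Q(t,R)$ has a limit $Q(tS)$, which maximizes $\Phi_{tS}$ and is non-decreasing in $t$. If $Q$ is another maximizer, adding the two optimality inequalities gives $R\cdot(Q(t,R)-Q)\ge0$. Letting $R\to0$ with $R/\|R\|$ tending to an arbitrary non-negative direction, we obtain $Q\preceq Q(tS)$.

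In the same way, $\xi_S(Q)\ge\xi_S(Q(t'S))$ for $t'<t$. If $t$ is a continuity point of the monotone map $t\mapsto Q(tS)$, we deduce that $\cE(Q)\ge\cE(Q(tS))$, and therefore $Q=Q(tS)$.

Finally, as a function of $Q_k$ alone, $\Phi_S$ is strictly concave and $\xi_S$ is linear, with gradient $\nabla_k\xi_S(Q)\succeq0$. The stationary point is thus non-negative definite, and it is the maximizer. This is \eqref{eq:fixed}.
\end{proof}

The \emph{visible subspace} $V_k$ of $S$ is the range of $Q_k(S)$. Let $P_k$ be the orthogonal projection on $V_k$, and let $H_k=I-P_k$. For $J\subset\{1,\dots,d\}$, the \emph{block} $S_J$ is obtained by applying $H_k$ to $S$ in the modes $k\in J$, which we call hidden, and $P_k$ in the others. Then $S=\sum_JS_J$, and the \emph{visible part} of $S$ is
\[
S^{\vis}=S_\emptyset=P[S].
\]
The core $S$ is \emph{non-critical} if the visible subspaces of $tS$ do not depend on $t$ in a neighbourhood of $1$. All these notions commute with unitary changes of basis.

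\begin{prop}\label{prop:vis}
Let $S$ be a core, $Q=Q(S)$ and $T=Q^{1/2}[S]$.
\begin{itemize}
\item[(i)] The core $tS$ is critical for at most $dr$ values of $t>0$.
\item[(ii)] $V_k$ is spanned by the contractions of $S$ with vectors $v_l\in V_l$, $l\ne k$. In particular, $S_J=0$ when $|J|=1$.
\item[(iii)] $\Phi_S$ and $\Phi_{S^{\vis}}$ have the same maximizers. If $S$ is non-critical, so is $S^{\vis}$.
\item[(iv)] $\rho_k(T)=Q_k^2(I-Q_k)^{-1}$, and the class of $T$ determines the class of $S^{\vis}$.
\end{itemize}
\end{prop}

\begin{proof}
The visible subspaces of $tS$ increase with $t$, whence (i). The matrix $\nabla_k\xi_S(Q)$ is the $k$-th Gram matrix of the tensor obtained by applying $Q_l^{1/2}$ to $S$ in all modes $l\ne k$. Its range is the span described in (ii), and it equals $V_k$ by \eqref{eq:fixed}.

For $Q'\in\cQ$ we have $\xi_{S^{\vis}}(Q')=\xi_S(PQ'P)$. By interlacing of eigenvalues, $\cE(PQ'P)\le\cE(Q')$. Equality forces equal traces, that is, $Q'=PQ'P$. Hence the maximizers of $\Phi_{S^{\vis}}$ are the maximizers of $\Phi_S$ among the tuples with $Q'=PQ'P$. As all the maximizers of $\Phi_S$ are below $Q$, they are of this form. Applying this to $tS$, for $t$ near $1$, completes the proof of (iii).

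Lastly, $\rho_k(T)=Q_k^{1/2}\nabla_k\xi_S(Q)Q_k^{1/2}$, which gives the formula in (iv). The function $q^2/(1-q)$ is one-to-one on $[0,1)$. So $Q_k$ is a function of $\rho_k(T)$, and $S^{\vis}=Q^{-1/2}[T]$, the inverses being taken on the $V_k$.
\end{proof}

\begin{rem}\label{rem:odeco}
Let $\beta_d^2=d\inf_{0<q<1}q^{-d}(-q-\log(1-q))$. By the inequality of arithmetic and geometric means, $\xi_S(Q)\le\|S\|^2\prod_k\|Q_k\|_{\op}\le\|S\|^2\cE(Q)/\beta_d^2$. Consider now $S=\sum_i\lambda_ie_i^{\otimes d}$, with orthonormal $e_i$ and positive $\lambda_i\ne\beta_d$. The greatest maximizer is invariant under the symmetries of $S$, which include a diagonal unitary matrix in one mode combined with its conjugate in another. It is therefore diagonal, the problem splits, and $S^{\vis}=\sum_{\lambda_i>\beta_d}\lambda_ie_i^{\otimes d}$. Since $\beta_2=1$, the visible part of a non-critical matrix is its singular value decomposition truncated at $1$.
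\end{rem}

\section{What can be learned about the spike}\label{sec:main}

We can now state our main results.

\begin{thm}\label{thm:main}
Let $S$ and $S'$ be non-critical cores.
\begin{itemize}
\item[(i)] If $S^{\vis}\not\simeq S'^{\vis}$, then $\err_n(S,S')\le Ce^{-cn}$.
\item[(ii)] If $S^{\vis}\simeq S'^{\vis}$, then $\P_S$ and $\P_{S'}$ are mutually contiguous. In particular, no test between them is consistent.
\item[(iii)] If $S^{\vis}=S'^{\vis}$ and $S_J=S'_J$ whenever $|J|=2$, then $\mathrm{TV}(\P_S,\P_{S'})\to0$.
\item[(iv)] $\mathrm{TV}(\P_S,\P_{S^{\vis}})\to0$ if and only if $S_J=0$ whenever $|J|=2$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:est}
Let $\mathcal N_n$ be the set of cores of norm at most $n$ with entries in $n^{-1}(\mathbb Z+i\mathbb Z)$, and let $\hat S$ maximize $\log\Lambda_{S'}(Y)-\sqrt n\,\|S'\|^2$ over $S'\in\mathcal N_n$. For every non-critical $S$, the distance from $\hat S$ to the equivalence class of $S^{\vis}$ tends to $0$ in $\P_S$-probability.
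\end{thm}

Thus the visible part can be estimated. By (ii), a feature of the spike that can be consistently estimated on the non-critical cores must be a function of it.

\begin{rem}
The problem of \cite{CL} is the case $S'=0$. Let $\nu(S)^2=\sup_{Q\ne0}\xi_S(Q)/\cE(Q)$. If $\nu(S)>1$, then (i), applied to a non-critical $tS$ with $t$ slightly below $1$, provides a consistent test. If $\nu(S)<1$, then $S$ is non-critical and consists of one block with $d$ hidden modes. By (iv), a non-zero $S$ is then indistinguishable from noise precisely when $d\ge3$. This contains the condition of \cite{CL}, because $\nu(S)\le\sqrt{\eta_{\max}}/\beta_d$ and $-q-\log(1-q)\ge-\frac12\log(1-q^2)$.
\end{rem}

We first prove (ii) and (iii). We join the two cores by a segment, show that the hidden rows of the overlap are sub-Gaussian at scale $n^{-1/2}$ all along it, and apply Lemma \ref{lem:second} on short pieces.

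\paragraph*{Reduction to a segment.}
After a change of basis, $S^{\vis}=S'^{\vis}$. We may multiply both cores by some $t>1$ close to $1$, since the conclusions are preserved when the amplitude decreases. By Propositions \ref{prop:max} and \ref{prop:vis}(iii), we may thus assume that $\Phi_S$ and $\Phi_{S'}$ have the same unique maximizer $Q$. Let $S_\tau=(1-\tau)S+\tau S'$ for $\tau\in[0,1]$. For $Q'\succeq0$, the map $S\mapsto\xi_S(Q')$ is a non-negative quadratic form. Hence $\Phi_{S_\tau}\le(1-\tau)\Phi_S+\tau\Phi_{S'}$, and equality holds at $Q$ because $P[S_\tau]=S^{\vis}$. So $Q$ is the unique maximizer of every $\Phi_{S_\tau}$. The blocks of $S_\tau$ with exactly one hidden mode vanish. We set $\Omega=I-Q$.

\paragraph*{Stability of the hidden directions.}
Let $B$ be the second derivative of $\xi_{S_\tau}$ at $Q$. It is the complex bilinear form $B(A,A')=\sum_{k\ne l}\xi_{S_\tau}(Q^{k,l})$, where $Q^{k,l}$ is the tuple $Q$ with its components $k$ and $l$ replaced by $A_k$ and $A'_l$. We claim that there is $\theta<1$, independent of $\tau$, such that
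\begin{equation}\label{eq:stab}
|B(y,y)|\le\theta\,\|y\Omega^{-1/2}\|^2\qquad\text{for every tuple $y$ with } y=Hy .
\end{equation}
The gradient of $\Phi_{S_\tau}$ vanishes at $Q$ by \eqref{eq:fixed}, and every direction $A\succeq0$ is admissible. The second-order condition reads
\begin{equation}\label{eq:weak}
B(A,A)\le\|\Omega^{-1/2}A\Omega^{-1/2}\|^2\qquad(A\succeq0).
\end{equation}
By non-criticality, there is $\theta<1$ such that $S/\theta$ and $S'/\theta$ still have the visible subspaces $V_k$. Write the second-order condition for these two cores, with $A=HAH\succeq0$. Its right-hand side is $\|A\|^2$. Their greatest maximizers dominate $Q$, and $\xi$ is non-decreasing on non-negative tuples. Therefore
\begin{equation}\label{eq:strict}
B(A,A)\le\theta^2\|A\|^2\qquad(A=HAH\succeq0)
\end{equation}
for $\tau\in\{0,1\}$, and for all $\tau$ by convexity.

Now let $y=Hy$. The singular value decomposition gives $y\Omega^{-1/2}=\alpha\beta^*$, with $\alpha=H\alpha$ and $\|\alpha\alpha^*\|=\|\beta\beta^*\|=\|y\Omega^{-1/2}\|$. Thus $y=\alpha\gamma^*$ with $\gamma=\Omega^{1/2}\beta$. In each term of $B(y,y)$, move $\alpha_k$, $\alpha_l$ and the factors $Q_m^{1/2}$ to the other side of the scalar product. The Cauchy--Schwarz inequality yields
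\[
|B(y,y)|^2\le B(\alpha\alpha^*,\alpha\alpha^*)\,B(\gamma\gamma^*,\gamma\gamma^*).
\]
Bounding the first factor by \eqref{eq:strict} and the second by \eqref{eq:weak} proves \eqref{eq:stab}.

\paragraph*{The hidden overlaps.}
We work in the enlarged model with core $S_\tau$, $R=\epsilon Q$ and $h=\epsilon$.

\begin{prop}\label{prop:hidden}
There are $\epsilon,c_0>0$ such that $\E\exp(c_0n\|H\Psi\|^2)\le2$ for all $\tau\in[0,1]$ and all large $n$.
\end{prop}

\begin{proof}
We start from an integration by parts formula. Let $\Theta$ be one uniform $n\times r$ isometry, let $E\in\C^{n\times r}$ and $A\in\C^{r\times r}$ be fixed, and let $D_A$ be the derivative along the tangent field $(I-\Theta\Theta^*)EA^*$. For every smooth real function $g$,
\begin{equation}\label{eq:ibp}
\E\,D_Ag=2(n-r)\,\E\big[g\;(\Theta^*E)\cdot A\big].
\end{equation}
By linearity, it is enough to move one column $u$. Given the other columns, $u$ is uniform on the unit sphere of a space of complex dimension $n-r+1$. On this sphere, the field $v-uu^*v$ has divergence $-2(n-r)\re(u^*v)$, and \eqref{eq:ibp} follows.

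Let $\eta,\epsilon\in(0,1)$, to be chosen below, and let $p\ge1$ be an integer. Until that choice, the constants do not depend on $\eta,\epsilon,p,\tau$. Put $x^b=H\Psi^{0b}$. Let $(\omega_1,\omega_2)$ be either $(1,-1)$ or $(1,0)$, let $\omega_3=0$, and set
\[
E=\omega_1\Theta^1+\omega_2\Theta^2,\qquad y=H\Theta^{0*}E=\omega_1x^1+\omega_2x^2,\qquad a=\|y\|^{2p-2}y\Omega^{-1}.
\]
With respect to independent uniform $\Theta^0,\Theta^1,\Theta^2$ and Gaussian $\bZ$, the model has density
\[
w=\prod_{b=1,2}\frac{\exp(2n\bY\cdot\bX^b-n\|\bX\|^2)}{\boldsymbol\Lambda(\bY)},\qquad\bY=\bX^0+\bZ .
\]
Apply \eqref{eq:ibp} to the components of $\Theta^0$, with $g=w\,(a\cdot A)$. Sum over an orthonormal basis of the real space of tuples $A=HA$. The derivatives of $a$ contribute $O(p\|y\|^{2p-2})$. Differentiating $\boldsymbol\Lambda$ brings a third replica, and we obtain
\begin{equation}\label{eq:stein}
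\E\,y\cdot a=\E\,D_a\bX^0\cdot(\bX^1+\bX^2-2\bX^3)+O(p/n)\,\E\|y\|^{2p-2}.
\end{equation}

The quantity $D_a\bX^0\cdot\bX^b$ is the derivative of the right-hand side of \eqref{eq:kernel} at $\Psi^{0b}$, in the direction $a\Gamma^b$, where
\[
\Gamma^b=E^*(I-\Theta^0\Theta^{0*})\Theta^b=\sum_{j=1,2}\omega_j(\Psi^{jb}-\Psi^{j0}\Psi^{0b}).
\]
It is always $O(\|a\|)$. Let $\mathcal G$ be the event that all the overlaps between two distinct indices in $\{0,1,2,3\}$ are within $\eta$ of $Q$. On $\mathcal G$, we have $\|x^b\|\le\eta$ and
\[
\Gamma^b=\omega_b\Omega+(\omega_1+\omega_2)Q\Omega+O(\eta).
\]
Since $a=Ha$ and $QH=0$, the linear term of \eqref{eq:kernel} contributes $0$, and the quadratic term contributes $O(\epsilon\|a\|\|x^b\|)$. In the derivative of $\xi_{S_\tau}$ with respect to mode $k$, write $\Psi^{0b}_l=P_l\Psi_l^{0b}+x_l^b$ for $l\ne k$ and expand. The term with no factor $x^b$ is a scalar product with the block $(S_\tau)_{\{k\}}$, and hence vanishes. The terms with at least two such factors are $O(\eta\|a\|\|x^b\|)$. On $\mathcal G$, this leaves
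\[
D_a\bX^0\cdot\bX^b=\re B(a\Gamma^b,x^b)+O\big((\eta+\epsilon)\|a\|\|x^b\|\big).
\]
Up to errors of the same form, the combination of these three terms in \eqref{eq:stein} is
\[
\re B(a\Omega,y)+(\omega_1+\omega_2)\,\re B(aQ\Omega,\,x^1+x^2-2x^3).
\]
By \eqref{eq:stab}, $y\cdot a-\re B(a\Omega,y)\ge(1-\theta)\|y\|^{2p}$. Let $N$, $N'$ and $N_y$ be the $L^{2p}$ norms of $\|x^1\|$, $\|x^1-x^2\|$ and $\|y\|$. H\"older's inequality and the exchangeability of the replicas turn \eqref{eq:stein} into
\[
N_y^{2}\le Cp/n+CN_y\Big((\eta+\epsilon)N+\P(\mathcal G^c)^{1/2p}+(\omega_1+\omega_2)N'\Big).
\]
The choice $(1,-1)$ gives a bound on $N_y=N'$ in which the last term is absent. We insert it in the bound on $N_y=N$ given by the choice $(1,0)$, and find
\[
N\le C_1\Big(\sqrt{p/n}+(\eta+\epsilon)N+\P(\mathcal G^c)^{1/2p}\Big).
\]
Fix $\eta\le1/(4C_1)$, and then $\epsilon\le1/(4C_1)$ small enough for Corollary \ref{cor:loc}. For large $n$ and all $p$, we have $\P(\mathcal G^c)^{1/2p}\le e^{-cn/2p}\le\sqrt{p/(cn)}$. Hence $\E\|H\Psi\|^{2p}\le(Cp/n)^p$, and summing the exponential series concludes the proof.
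\end{proof}

\paragraph*{Proof of (ii) and (iii).}
Every non-zero block of $D=S'-S$ has at least $j$ hidden modes, where $j=2$ in case (ii) and $j=3$ in case (iii). For any core $S''$ and $a\ne b$,
\[
|\langle\Theta^b[S''],\Theta^a[D]\rangle|=|\langle\Psi^{ab}[S''],D\rangle|\le C\|S''\|\,\|H\Psi^{ab}\|^j .
\]
Let $\mathbf p_\tau$ be the density of the enlarged model with core $S_\tau$. Apply Lemma \ref{lem:second} with $\Delta(\Theta)=(\delta\,\Theta[D],0,0)$, and then H\"older's inequality:
\[
\int\mathbf p_{\tau+\delta}^2/\mathbf p_\tau\le\E\exp\big(C|\delta|\,n\|H\Psi\|^j\big).
\]
Recall that $\|H\Psi\|$ is bounded. By Proposition \ref{prop:hidden}, there is an integer $m$ such that the last exponential is bounded in $L^2$ for $\delta=\pm1/m$, uniformly in $\tau$. So $\mathbf p_{i/m}$ and $\mathbf p_{(i+1)/m}$ are mutually contiguous for each $i<m$, and so are $\mathbf p_0$ and $\mathbf p_1$. If $j=3$, then $n\|H\Psi\|^3\to0$ in probability. The second-order moments tend to $1$, and the $m$ total variation distances tend to $0$. Discarding the side observations gives (ii) and (iii).

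\paragraph*{Matching two posteriors.}
We turn to the existence of tests, which may not use side observations. Let $S$ now be any core for which $\Phi_S$ has a unique maximizer $Q$, and let $T=Q^{1/2}[S]$. Given $\eta\in(0,1)$, fix $\epsilon$ as in Corollary \ref{cor:loc} and an integer $m\ge1/\eta$. The \emph{procedure of $S$} takes a tensor $Y$ and does the following.
\begin{itemize}
\item Draw $\Theta^0$ from the posterior law given $Y$ in the model $\P_S$.
\item Simulate from $\Theta^0$ the side observations with $R=\epsilon Q$ and $h=\epsilon$.
\item Draw replicas $\Theta^1,\dots,\Theta^m$ in the enlarged model, and return $\bar X=\frac1m\sum_{a=1}^m\Theta^a[S]$.
\end{itemize}
If $Y\sim\P_S$, the $\Theta^a$ have the joint law of Section \ref{sec:side}. Whatever $Y$, each of them has the posterior law given $Y$ alone.

\begin{lem}\label{lem:match}
Suppose that $\Phi_S$ and $\Phi_{S'}$ have unique maximizers. Let $Y$ have the sub-probability density $\min(p_S,p_{S'})$, and run the two procedures on $Y$ independently. Outside a set of measure $O(e^{-cn})$, there are tuples of isometries $O,O'$ such that
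\[
\|\bar X-O[T]\|+\|\bar X'-O'[T']\|+\|\bar X-\bar X'\|+\|Q^{1/2}O^*\Theta^0-Q\|\le C\sqrt\eta ,
\]
where $C$ does not depend on $\eta$.
\end{lem}

\begin{proof}
As $\min(p_S,p_{S'})\le p_S$, Corollary \ref{cor:loc} allows us to assume that $\|\Psi^{ab}-Q\|\le\eta$ for $0\le a<b\le m$. Let $M=\frac1m\sum_{a=1}^m\Theta^a$. Then $M^*M$ and all the $M^*\Theta^a$ equal $Q+O(\eta)$. Therefore $\|\bar X\|^2$, $\bar X\cdot M[S]$ and $\|M[S]\|^2$ all equal $\|T\|^2+O(\eta)$, and $\|\bar X-M[S]\|\le C\sqrt\eta$. The polar decomposition gives isometries $O$ with $\|M-OQ^{1/2}\|\le C\sqrt\eta$. This bounds the first and the last term, and the second is bounded in the same way.

For the third term, we may assume by symmetry that $\|T'\|\ge\|T\|$. Fix $a,b$, and let $X=\Theta^a[S]$ and $X'=\Theta'^b[S']$. The measure of $(Y,X',X)$ is dominated by the probability under which $Y=X'+Z\sim\P_{S'}$ and $X$ is drawn from the posterior of the model $\P_S$. Under this probability, $Y_\delta=Y-\delta X'$ has law $\P_{(1-\delta)S'}$, for $\delta\in(0,1)$. Moreover, $\Lambda_S(Y_\delta)/\Lambda_S(Y)$ is the mean of $e^{-2n\delta X\cdot X'}$ given $(Y,X')$. Each of the inequalities
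\begin{align*}
-2n\delta\,X\cdot X'&\le\log\Lambda_S(Y_\delta)-\log\Lambda_S(Y)+n\delta^2,\\
\log\Lambda_S(Y_\delta)&\le\log\Lambda_{(1-\delta)S'}(Y_\delta)+n\delta^2,\\
\log\Lambda_S(Y)&\ge\log\Lambda_{S'}(Y)-n\delta^2
\end{align*}
fails on a set of measure at most $e^{-n\delta^2}$. For the first two, this is Markov's inequality. Where the third fails, $\min(p_S,p_{S'})\le e^{-n\delta^2}p_{S'}$. Together with (a) and Proposition \ref{prop:free}, they show that, outside an exponentially small set,
\[
2\delta\,X\cdot X'\ge f(S',0,0)-f((1-\delta)S',0,0)-5\delta^2 .
\]
Since the maximizer $Q'$ is unique, $t\mapsto f(tS',0,0)$ has derivative $2\xi_{S'}(Q')=2\|T'\|^2$ at $t=1$. For small $\delta$, we get $X\cdot X'\ge\|T'\|^2-\eta$. Averaging over $a$ and $b$,
\[
\|\bar X-\bar X'\|^2\le\|T\|^2+\|T'\|^2-2\|T'\|^2+C\eta\le C\eta .\qedhere
\]
\end{proof}

\paragraph*{Proof of (i).}
In the setting of Lemma \ref{lem:match}, suppose that $S^{\vis}\not\simeq S'^{\vis}$. Then $T\not\simeq T'$ by Proposition \ref{prop:vis}(iv). The minimum of $\|O[T]-O'[T']\|$ over the isometries is positive. It does not depend on $n$, because the ranges of $O_k$ and $O'_k$ span at most $2r$ dimensions. For small $\eta$, the inequality of the lemma is thus impossible, and the total mass $\err_n(S,S')$ is exponentially small.

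Now let $S$ be non-critical and let $S'$ be any core. Apply the above to $tS$ and $tS'$, for $t<1$ close to $1$ and outside a countable set. Since $\err_n(S,S')\le\err_n(tS,tS')$, we obtain the alternative
\begin{equation}\label{eq:alt}
\err_n(S,S')\le Ce^{-cn},\qquad\text{or}\qquad(tS')^{\vis}\simeq tS^{\vis}\ \text{ for all such }t .
\end{equation}
If $S'$ is non-critical, the second case means that $S'^{\vis}\simeq S^{\vis}$. This proves (i).

\paragraph*{Proof of (iv).}
Sufficiency is (iii) with $S'=S^{\vis}$. Conversely, let $S_J\ne0$ with $|J|=2$, and suppose that $\mathrm{TV}(\P_S,\P_{S^{\vis}})\to0$. Choose $t<1$ close to $1$ such that $\Phi_{tS}$ has a unique maximizer $Q$; this is also the unique maximizer of $\Phi_{tS^{\vis}}$. With a fresh noise $\tilde Z$, form
\[
Y_1=tY+\sqrt{1-t^2}\,\tilde Z,\qquad Y_2=\sqrt{1-t^2}\,Y-t\tilde Z,
\]
whose noises are independent. Let $\bar X'$ be the output of the procedure of $tS^{\vis}$ on $Y_1$. Let $W$ be the operator that acts as $\rho_k(\bar X')$ in the modes $k\notin J$, and as the identity in the two modes of $J$. We use the statistic
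\[
L=\langle WY_2,Y_2\rangle-\tfrac1n\tr W .
\]
Given the true spike $X$ and $\bar X'$, its mean is $(1-t^2)\langle WX,X\rangle$. Its variance is $n^{-2}\tr W^2+O(1/n)=O(1)$. So $\E L^2$ is bounded under both hypotheses, and the difference of the two means of $L$ must tend to $0$.

Let the true core be $S''\in\{S,S^{\vis}\}$. Apply Lemma \ref{lem:match} to $tS''$ and $tS^{\vis}$, with the true $\Theta$ playing the role of $\Theta^0$. By our assumption, the mass of the sub-probability tends to $1$. With probability tending to $1$, the lemma and Proposition \ref{prop:vis}(iv) give
\[
\Theta_k^*\rho_k(\bar X')\Theta_k=Q_k^3(I-Q_k)^{-1}+O(\sqrt\eta).
\]
Thus $\langle WX,X\rangle=\xi_{S''}(A)+O(\sqrt\eta)$, where $A_k=I$ for $k\in J$ and $A_k=Q_k^3(I-Q_k)^{-1}$ otherwise. The operator defined by $A$ preserves the blocks and annihilates those with a hidden mode outside $J$. Hence $\xi_S(A)-\xi_{S^{\vis}}(A)=\xi_{S_J}(A)>0$. For small $\eta$, this is a contradiction.

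\paragraph*{Proof of Theorem \ref{thm:est}.}
Let $S_n\in\mathcal N_n$ be within $C/n$ of $S^{\vis}$. The divergence between $\P_{S_n}$ and $\P_{S^{\vis}}$ is at most $n\|S_n-S^{\vis}\|^2\to0$. By (ii), $\P_S$ is thus contiguous to $\P_{S_n}$. As $\P_{S_n}(\Lambda_{S_n}\le\Lambda_S/n)\le1/n$, we have $\Lambda_{S_n}>\Lambda_S/n$ with $\P_S$-probability tending to $1$. The set $\mathcal N_n$ has polynomial size. By Markov's inequality, we also have $\max_{S'\in\mathcal N_n}\Lambda_{S'}\le n^C\Lambda_S$ with probability tending to $1$. Comparing $\hat S$ with $S_n$, we get
\begin{equation}\label{eq:hat}
\|\hat S\|^2\le\|S^{\vis}\|^2+o(1),\qquad\Lambda_{\hat S}\ge e^{-C\sqrt n}\Lambda_S .
\end{equation}

Fix $\eta>0$. Let $\mathcal K$ be the compact set of cores of norm at most $\|S^{\vis}\|$ whose distance to the class of $S^{\vis}$ is at least $\eta$. If $S'\in\mathcal K$, the second case of \eqref{eq:alt} is excluded. Indeed, $(tS')^{\vis}$ is an orthogonal projection of $tS'$, so the bound on the norm would force $S'\simeq S^{\vis}$. Hence there is a test between $S$ and $S'$ with exponentially small errors.

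The same test works for all $S''$ near $S'$. By convexity, $\int p_{S''}^2/p_{S'}\le e^{2n\|S''-S'\|^2}$, so that $\P_{S''}(\mathcal A)\le e^{n\|S''-S'\|^2}\P_{S'}(\mathcal A)^{1/2}$ for every event $\mathcal A$. By compactness, $\err_n(S,S')\le Ce^{-cn}$ uniformly on a neighbourhood of $\mathcal K$. Now
\[
\P_S(\Lambda_{S'}\ge e^{-C\sqrt n}\Lambda_S)\le e^{C\sqrt n}\,\err_n(S,S').
\]
By a union bound and the second inequality in \eqref{eq:hat}, $\hat S$ avoids this neighbourhood with probability tending to $1$. For large $n$, the first inequality then places $\hat S$ within $\eta$ of the class of $S^{\vis}$. This completes the proof.

\section{Generic spikes}\label{sec:generic}

Orthogonal components become visible one at a time, as Remark \ref{rem:odeco} shows. For $d\ge3$, this behaviour is exceptional. In the model of \cite{CL}, the core can be written
\begin{equation}\label{eq:cp}
S=\sum_{i=1}^ra_{1i}\otimes\dots\otimes a_{di},\qquad A_k=(a_{k1},\dots,a_{kr})\in\C^{r\times r},
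\end{equation}
where the matrices $A_k^*A_k$ encode the weights and the correlations of the factors.

\begin{thm}\label{thm:generic}
Let $d\ge3$. For Lebesgue-almost every $(A_1,\dots,A_d)$, the core \eqref{eq:cp} has the following property. For every $t>0$, the visible part of $tS$ is $0$, a best rank one approximation of $tS$, or $tS$ itself, and at most two values of $t$ are critical. The same holds for Lebesgue-almost every $S\in(\C^r)^{\otimes d}$.
\end{thm}

\begin{proof}
Let $V_k$ be the visible subspaces of $tS$, and $s_k$ their dimensions. They satisfy the spanning relation of Proposition \ref{prop:vis}(ii), which does not involve $t$. If one $s_k$ is zero, all are, and we exclude this case. We show that, outside a null set, the relation forces all the $s_k$ to equal $1$ or all to equal $r$. This suffices. In the first case, $Q_k=q_ku_ku_k^*$ and $\xi_S(Q)=|\langle S,u_1\otimes\dots\otimes u_d\rangle|^2\prod_kq_k$, so the optimality of $Q$ makes the visible part a best rank one approximation. The number of critical values follows from the monotonicity of the $V_k$.

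Consider first an arbitrary core, and put $\pi_k=\prod_{l\ne k}s_l$. The spanning relation gives $s_k\le\pi_k$. The subspaces depend on $\sum_ks_k(r-s_k)$ complex parameters. The vanishing of the blocks with one hidden mode imposes $\sum_k\pi_k(r-s_k)$ independent linear conditions on $S$. The possible cores thus form a null set, unless $(\pi_k-s_k)(r-s_k)=0$ for all $k$. In that case, let $s_k$ be the smallest dimension. If $s_k<r$, then $s_k=\pi_k\ge s_k^{d-1}$, so that $s_k=\pi_k=1$.

Consider now \eqref{eq:cp}, with invertible $A_k$. Let $W_k=\overline{A_k^*V_k}\subset\C^r$, and let $L_k$ be the span of the entrywise products of vectors $w_l\in W_l$, $l\ne k$. The spanning relation reads $V_k=A_kL_k$, that is,
\begin{equation}\label{eq:gram}
A_k^*A_kL_k=\overline{W_k}.
\end{equation}
So $\dim L_k=\dim W_k=s_k$, and the pairing $\sum_iw_i\ell_i$ between $W_k$ and $L_k$ is non-degenerate. This pairing involves only the set $\mathcal I$ of the coordinates that vanish identically on none of the $W_l$. Restriction to $\mathcal I$ is therefore injective on each $W_k$ and each $L_k$.

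Choose $w_k\in W_k$ with no zero coordinate in $\mathcal I$. Dividing the restriction of $W_k$ entrywise by $w_k$, we get a subspace $\mathcal A_k\subset\C^{\mathcal I}$ that contains the constants. The products of elements of the $\mathcal A_l$, $l\ne k$, span a space of dimension $s_k$ which contains each of these $\mathcal A_l$. Hence all the $s_k$ have a common value $s$, and this space equals $\mathcal A_l$ for every $l\ne k$. As $d\ge3$, all the $\mathcal A_l$ coincide with one subalgebra $\mathcal A$ of $\C^{\mathcal I}$. It consists of the functions that are constant on the parts of some partition of $\mathcal I$ into $s$ parts.

There are finitely many choices of $\mathcal I$ and of the partition. Given them, $W_k$ is described by $w_k|_{\mathcal I}$ up to one factor in each part, and by one linear form on $\mathcal A$ for each coordinate outside $\mathcal I$. For each such coordinate, at least one of the $d$ forms is zero. So $(W_1,\dots,W_d)$ depends on at most $d(|\mathcal I|-s)+(d-1)s(r-|\mathcal I|)$ complex parameters.

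For a fixed subspace $L$ of dimension $s$, the map $A\mapsto A^*AL$ is a submersion from the invertible matrices to the Grassmannian. Indeed, $L^\perp$ is a complement of $A^*AL$, and every linear map $L\to L^\perp$ extends to a Hermitian matrix. Given the $W_k$, the relations \eqref{eq:gram} thus have real codimension $2ds(r-s)$. All the sets involved are semi-algebraic. The possible tuples $(A_k)$ therefore form a set of real codimension at least
\[
2\big[d(s-1)(|\mathcal I|-s)+s(r-|\mathcal I|)\big].
\]
This is positive unless $s=1$ or $s=r$.
\end{proof}

\begin{rem}
The rank one regime occurs on an open set. Let $S_1$ be a best rank one approximation of $S$, with $\|S_1\|>\beta_d$ and $(d-1)\|S\|\,\|S-S_1\|<1$. Let $H_k$ now project on the orthogonal complement of the $k$-th factor of $S_1$. By optimality of $S_1$, the corresponding blocks with one hidden mode vanish. So \eqref{eq:fixed} gives
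\[
\|H_kQ_k\|_{\op}\le\|H_k\nabla_k\xi_S(Q)\|_{\op}\le\|S\|\,\|S-S_1\|\sum_{l\ne k}\|H_lQ_l\|_{\op}.
\]
Hence $HQ=0$. As $Q\ne0$, the visible part is $S_1$. Thus one strong component hides all sufficiently weak ones.
\end{rem}

\begin{rem}
For $d\ge3$, two strong components have the opposite effect. Let $S_\star=\lambda(e_1^{\otimes d}+e_2^{\otimes d})$ with $\lambda>\beta_d$. By Remark \ref{rem:odeco}, the maximum of $\Phi_{S_\star}$ is positive and is twice its maximum over tuples of matrices of rank at most one. Both maxima are continuous in the core. By Theorem \ref{thm:generic}, almost every spike \eqref{eq:cp} close to $S_\star$ is therefore entirely visible, however weak its last $r-2$ components are.
\end{rem}

\section{Conclusion}

We have determined, for a spike with a fixed core and outside finitely many amplitudes, which part of it can be inferred from a large noisy tensor. This visible part is defined by the greatest maximizer of \eqref{eq:Phi}, and takes the place of the truncated singular value decomposition. Our statements hold for each core separately, and the tests and the estimator are not claimed to be computable in polynomial time. Two questions remain: the behaviour at a critical amplitude, and the limit of the total variation distance between two spikes that share their visible part but differ by blocks with two hidden modes.

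\begin{thebibliography}{99}

\bibitem{BGN} F. Benaych-Georges and R. R. Nadakuditi, ``The singular values and vectors of low rank perturbations of large rectangular random matrices,'' \emph{J. Multivariate Anal.}, vol. 111, 2012.

\bibitem{MRZ} A. Montanari, D. Reichman, and O. Zeitouni, ``On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017.

\bibitem{CL} A. Chevreuil and P. Loubaton, ``On the non-detectability of spiked large random tensors,'' arXiv:1802.07093, 2018.

\bibitem{OMH} A. Onatski, M. J. Moreira, and M. Hallin, ``Asymptotic power of sphericity tests for high-dimensional data,'' \emph{Ann. Statist.}, vol. 41, 2013.

\bibitem{PWB} A. Perry, A. S. Wein, and A. S. Bandeira, ``Statistical limits of spiked tensor models,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 56, 2020.

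\bibitem{JLM} A. Jagannath, P. Lopatto, and L. Miolane, ``Statistical thresholds for tensor PCA,'' \emph{Ann. Appl. Probab.}, vol. 30, 2020.

\bibitem{CHL} W.-K. Chen, M. Handschy, and G. Lerman, ``Phase transition in random tensors with multiple independent spikes,'' \emph{Ann. Appl. Probab.}, vol. 31, 2021.

\bibitem{Lesieur} T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, and L. Zdeborov\'a, ``Statistical and computational phase transitions in spiked tensor estimation,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{CMX} H.-B. Chen, J.-C. Mourrat, and J. Xia, ``Statistical inference of finite-rank tensors,'' \emph{Ann. H. Lebesgue}, vol. 5, 2022; arXiv:2104.05360.

\bibitem{MR} R. H. Morsi and A. A. Rahman, ``Equivalence of fixed-rank and rank-one even-order symmetric tensor factorization,'' arXiv:2609.06971, 2026.

\bibitem{Barbier} J. Barbier, ``Overlap matrix concentration in optimal Bayesian inference,'' \emph{Inf. Inference}, vol. 10, 2021.

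\bibitem{Talagrand} M. Talagrand, \emph{Mean Field Models for Spin Glasses, Volume I}. Springer, 2011.

\bibitem{AKJ} A. El Alaoui, F. Krzakala, and M. I. Jordan, ``Fundamental limits of detection in the spiked Wigner model,'' \emph{Ann. Statist.}, vol. 48, 2020.

\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

\end{thebibliography}

\end{document}
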